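# The Key Cost of Hiding Submodel Counts in Federated Aggregation: An Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-splitting federated learning protects a local model by keeping its number of submodels secret, with limited help from a trusted authority. We ask how much help one aggregation step needs. Each of $M$ clients holds a bounded $d$-dimensional model and a count from a fixed finite set with at least two elements. The count-weighted mean must be computed to accuracy $\epsilon$, with statistical leakage at most $\delta$ to an honest-but-curious server that colludes with all other clients. The cost is the total length of the keys dealt by the authority. If a prime satisfies an explicit divisibility condition on the admissible counts, we construct a protocol with $Md\log(d/\delta)+O(d)$ key bits, independently of $\epsilon$. For small $\epsilon$, at least $Md\log(1/\delta)-O(d)$ bits are necessary. If no such prime exists and $\delta$ is below a constant depending on the sets, the optimal cost is $\Theta(d\log(1/\epsilon))$ as $\epsilon\to0$, the same order as handing the models to the authority. The lower bounds allow any finite amount of public communication. For example, counts in $\{3,5\}$ can be hidden at bounded cost, for small $\delta$, exactly when the number of clients is odd.

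## I. Introduction

Federated learning (FL) requires a server to average local models that their owners wish to keep private. Differential privacy is incompatible with exact averaging [3]. Secure aggregation [4] is exact, but a sum reveals a client's model as soon as all other clients collude with the server.

Wang, Cao, Jin and Chow [1] proposed a further source of uncertainty. Their schemes MSP-FL and MSPDQ-FL build on state decomposition [2]. Client $i$ splits its model $\mathbf w_i$ into a secret number $n_i$ of submodels with sum $n_i\mathbf w_i$, and only one submodel is visible. The consensus dynamics conserve the total, so the consensus value is
$$
\mathbf y=\frac{\sum_i n_i\mathbf w_i}{\sum_i n_i}. \tag{1}
$$
An adversary that knows $\mathbf y$ and all other inputs obtains $n_i(\mathbf w_i-\mathbf y)$, which leaves one candidate model for each admissible count. This is the idea of [1, Lemma 2]. That argument does not control what the rest of the transcript says about $n_i$. The main privacy theorem of [1] additionally assumes a legitimate partner and an authority that relays unquantized vectors. The tradeoff between privacy and communication is left there as future work.

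Averaging with a private denominator has also been studied in cryptography. Kiltz, Leander and Malone-Lee [5] treat two databases of private sizes, and Dahl, Ning and Toft [6] give efficient protocols for secure division. Encrypted denominators have recently been used in FL [7]. These protocols perform secure arithmetic on numbers at least as long as the output, so their cryptographic cost grows with the precision.

On the converse side, Kushilevitz [8] characterized the finite two-party functions that are privately computable without setup. Lower bounds on the necessary setup appear in [9]–[11]. For instance, [11, Theorem 1] concerns one-sided outputs and is governed by the entropy of an input given the output. In (1), this entropy is at most the logarithm of the number of admissible counts, whatever the precision. To our knowledge, it was not known whether the key needed to hide a small count must grow with the precision.

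We show that the answer is decided by what we call a *lifting prime* (Definition 2). For fixed finite sets of admissible counts and information-theoretic privacy against honest-but-curious parties, the contributions are as follows.

- If a lifting prime exists, we give a protocol whose key length does not depend on the accuracy. After one exchange with the authority, the clients upload digits in the clear, least significant first.
- If none exists and the leakage $\delta$ is a small enough constant, every protocol needs $\Omega(d\log(1/\epsilon))$ key bits as $\epsilon\to0$. This covers counts that range over $\{2,\dots,m\}$ with $m\ge3$.
- For small $\epsilon$, every protocol needs $Md\log(1/\delta)-O(d)$ key bits. Our protocol therefore has the optimal leading term as $\delta\to0$ with $d$ fixed.

The construction uses the $p$-adic lifting of Hensel and Dixon [12], and rounding with a random offset as in private approximation [13]. The lower bounds start from the standard factorization of transcript probabilities, as in [8], and use a weighted form of the contraction inequality in [14].

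*Organization:* Section II gives the model. Section III presents the protocol, and Section IV the lower bounds and the dichotomy. Section V discusses extensions and limitations, and Section VI concludes. The lower bounds are proved in the appendices.

*Notations:* Logarithms are binary. For a prime $p$, $\nu_p$ is the $p$-adic valuation on $\mathbb Q$, with $\nu_p(0)=\infty$. A rational of nonnegative valuation has a well-defined residue modulo $p^k$. Floors and congruences act entrywise. An $M\times M$ matrix acts on $M$-tuples of vectors in $\mathbb R^d$. The letter $c$ denotes positive constants that depend only on the sets of admissible counts, and hence possibly on $M$.

## II. Preliminaries

### A. System Model

There are $M\ge2$ clients. Client $i$ holds $\mathbf w_i\in[-1,1]^d$ and $n_i\in\mathcal N_i$. The set $\mathcal N_i\subseteq\{1,\dots,m\}$ is public and has at least two elements. In the notation of [1], $n_i=1+m_i$.

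The authority gives client $i$ a key $R_i\in\{0,1\}^{K_i}$. The tuple $R=(R_1,\dots,R_M)$ is independent of the inputs and may have any joint distribution. We write $R_{-i}$ for all keys except $R_i$.

A protocol produces a public transcript $T=(T_1,T_2,\dots)$ consisting of a fixed finite number of bits. Each bit has a designated sender, which is a client, the server or the authority. Its conditional law depends only on the sender's input and key and on the earlier bits. This description includes protocols with private coins. The authority knows all of $R$. The output $\hat{\mathbf y}$ is a function of $T$.

The protocol is *$\epsilon$-accurate* if $\mathbb E\|\hat{\mathbf y}-\mathbf y\|_2^2\le d\epsilon^2$ on every input. Its *key cost* is $K=\sum_iK_i$. Public communication is not charged.

A confidential bit between a client and the authority costs one key bit, by a one-time pad. The model thus covers pairwise masks, dealt correlations such as oblivious transfers, and an online authority that relays or processes secret messages.

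### B. Threat Model

The adversary is honest-but-curious and computationally unbounded. It controls the server and all clients but one.

**Definition 1.** A protocol is *$\delta$-private* if, for every $i$ and any two input profiles that differ only at client $i$ and have the same aggregate $\mathbf y$, the two laws of $(T,R_{-i})$ are within total variation distance $\delta$.

Thus the candidates left open by the aggregate must remain indistinguishable given the whole view. We assume $\epsilon,\delta\in(0,1/2]$ throughout, and write $K^*(\epsilon,\delta)$ for the least key cost of an $\epsilon$-accurate, $\delta$-private protocol. The baseline is to hand everything to the authority.

**Proposition 1.** $K^*(\epsilon,\delta)\le Md\log\frac{d}{\epsilon\delta}+cd$.

*Proof.* Each client confidentially sends its count, and its model to within $\epsilon\delta/(4d)$ per coordinate. The authority computes the resulting mean $\mathbf y'$. It posts $\frac\epsilon2\lfloor2\mathbf y'/\epsilon+\mathbf r\rfloor$, where $\mathbf r$ is uniform on $[0,1)^d$. The error is at most $\epsilon$ per coordinate. Except with probability $\delta/2$, the posted value equals $\frac\epsilon2\lfloor2\mathbf y/\epsilon+\mathbf r\rfloor$, whose law depends only on $\mathbf y$. ∎

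## III. Digit-Lifting Aggregation

This section rewrites the task as a linear system with private rows and then solves the system one digit at a time.

### A. The Proposed Scheme

Let $\bar n_i=\min\mathcal N_i$ and $\bar S=\sum_i\bar n_i$. For $n\in\mathcal N_i$, put
$$
\mu_{i,n}=\frac{n-\bar n_i}{\bar S+n-\bar n_i}\in[0,1),\qquad \kappa_i(p)=\min_{n\in\mathcal N_i}\nu_p(\mu_{i,n}).
$$

**Definition 2.** Let $\mathcal S$ be a set of at least two clients. A prime $p$ is a *lifting prime for $\mathcal S$* if $\kappa_i(p)+\kappa_j(p)\ge1$ for all distinct $i,j\in\mathcal S$. If $\mathcal S$ is not mentioned, it is the set of all clients.

For example, $2$ is a lifting prime if the counts in each $\mathcal N_i$ have a common parity and $\bar S$ is odd.

Define $\mathbf z_i=n_i\mathbf w_i-(n_i-\bar n_i)\mathbf y$. Then $\sum_i\mathbf z_i=\bar S\mathbf y$, and eliminating $\mathbf y$ gives
$$
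\mathbf s_i:=\frac{\bar S\,n_i\mathbf w_i}{\bar S+n_i-\bar n_i}=\mathbf z_i+\mu_{i,n_i}\sum_{j\ne i}\mathbf z_j. \tag{2}
$$
We write (2) as $\mathbf s=\mathbf A\mathbf z$. Client $i$ knows $\mathbf s_i$ and row $i$ of $\mathbf A$.

The two profiles in Definition 1 have the same $\mathbf z_j$ for $j\ne i$ and the same $\sum_j\mathbf z_j$. Hence they have the same $\mathbf z$. It therefore suffices to solve (2) approximately while revealing nothing but $\mathbf z$.

Fix a lifting prime $p$ and write $\kappa_i=\kappa_i(p)$. Number the clients so that $\kappa_M$ is smallest, and set
$$
P=p^{\max\{0,-\kappa_M\}},\quad \mathbf D=\operatorname{diag}(1,\dots,1,P),\quad \mathbf B=\mathbf D\mathbf A\mathbf D^{-1},\quad \boldsymbol\xi=\frac2\epsilon\mathbf D\mathbf z .
$$
Client $i$ knows row $i$ of $\mathbf B$ and the vector $\mathbf a_i=(\mathbf B\boldsymbol\xi)_i=2D_{ii}\mathbf s_i/\epsilon$.

**Lemma 1.** Let $L=P\bar S\operatorname{lcm}(1,\dots,Mm)$. For all admissible counts:

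1. $\mathbf B$ has unit diagonal. Its off-diagonal entries have valuation at least $1$ in rows $i<M$, and at least $0$ in row $M$.
2. $L\mathbf B^{-1}$ is an integer matrix.
3. $P\le Mm$, the norms $\|\mathbf B\|_\infty$ and $\|\mathbf B^{-1}\|_\infty$ are at most $(Mm)^{O(1)}$, and $\log L=O(Mm)$.

*Proof.* The off-diagonal entries of row $M$ equal $P\mu_{M,n_M}$ and have nonnegative valuation. Those of row $i<M$ have valuation at least $\kappa_i+\min\{0,\kappa_M\}$. This is at least $1$ by Definition 2 if $\kappa_M\le0$, and by $\kappa_i\ge\kappa_M$ otherwise.

To invert $\mathbf A$, recover $n_i\mathbf w_i$ from $\mathbf s_i$, then $\mathbf y$ from (1), and then $\mathbf z$ from its definition. The entries of $\mathbf A^{-1}$ are thus integer multiples of $1/(\bar S\sum_in_i)$, of size polynomial in $Mm$. Since $\sum_in_i\le Mm$, part 2 follows.

Finally, $P$ divides the denominator of some $\mu_{M,n}$, so $P\le Mm$. This gives the norm bounds. Chebyshev's estimate $\log\operatorname{lcm}(1,\dots,x)=O(x)$ gives the bound on $L$. ∎

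Let $\Gamma=1+\max\|\mathbf B^{-1}\|_\infty$, with the maximum taken over all admissible counts. Let $F=\lceil\log(2Md\Gamma/\delta)\rceil$, and let $\ell$ be the least integer with $p^\ell>8mP/\epsilon+4$.

**Algorithm 1 (digit-lifting aggregation).**

1. Client $i$ writes $\mathbf a_i=L\mathbf q_i+\mathbf h_i+\mathbf e_i$. Here $\mathbf q_i\in\mathbb Z^d$, the entries of $\mathbf h_i$ lie in $2^{-F}\mathbb Z\cap[0,L)$, and those of $\mathbf e_i$ lie in $[0,2^{-F})$. It confidentially sends $(n_i,\mathbf h_i)$ to the authority.
2. The authority draws $\mathbf r$ with independent entries uniform on $2^{-F}\mathbb Z\cap[0,1)$. It computes $\boldsymbol\zeta^0=\lfloor\mathbf B^{-1}\mathbf h+\mathbf r\rfloor$ and confidentially returns $(\mathbf B\boldsymbol\zeta^0)_i$ to client $i$.
3. Client $i$ forms $\mathbf b_i=L\mathbf q_i+(\mathbf B\boldsymbol\zeta^0)_i$. Public vectors $\hat{\boldsymbol\zeta}_1,\dots,\hat{\boldsymbol\zeta}_M$ are set to zero.
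4. In each round $k=1,\dots,\ell$, the clients act in the order $1,\dots,M$. Client $i$ updates
$$
\hat{\boldsymbol\zeta}_i\leftarrow\Big(\mathbf b_i-\sum_{j\ne i}B_{ij}\hat{\boldsymbol\zeta}_j\Big)\bmod p^k
$$
and posts the $k$-th least significant base-$p$ digit of each entry.
5. The server replaces each entry of $\hat{\boldsymbol\zeta}$ by its representative modulo $p^\ell$ of least absolute value. It outputs $\hat{\mathbf y}=\frac{\epsilon}{2\bar S}\sum_i\hat{\boldsymbol\zeta}_i/D_{ii}$.

### B. Privacy and Accuracy Analysis

**Theorem 1.** If $p$ is a lifting prime, Algorithm 1 is $\delta$-private and always satisfies $\|\hat{\mathbf y}-\mathbf y\|_\infty\le\epsilon$. It uses $\log_p(1/\epsilon)+O(\log(Mm))$ digit rounds, and
$$
K_i\le d\log(d/\delta)+O(dMm)\qquad\text{for every }i.
$$
The implied constants are absolute.

*Proof.* *Alignment.* By Lemma 1, $L\mathbf B^{-1}\mathbf q$ is integral. Therefore
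$$
\boldsymbol\zeta:=L\mathbf B^{-1}\mathbf q+\boldsymbol\zeta^0=\lfloor\boldsymbol\xi-\mathbf B^{-1}\mathbf e+\mathbf r\rfloor \tag{3}
$$
is an integer solution of $\mathbf B\boldsymbol\zeta=\mathbf b$. Since $\|\mathbf B^{-1}\mathbf e\|_\infty\le1$, we have $\|\boldsymbol\zeta-\boldsymbol\xi\|_\infty\le2$.

*Lifting.* We claim that $\hat{\boldsymbol\zeta}=\boldsymbol\zeta\bmod p^k$ after round $k$. This holds for $k=0$. In round $k$, client $i$ computes the residue of
$$
\boldsymbol\zeta_i+\sum_{j\ne i}B_{ij}(\boldsymbol\zeta_j-\hat{\boldsymbol\zeta}_j).
$$
For $i<M$, each difference is divisible by $p^{k-1}$ and $\nu_p(B_{ij})\ge1$. For $i=M$, each difference is already divisible by $p^k$ and $\nu_p(B_{Mj})\ge0$. In both cases the result is $\boldsymbol\zeta_i\bmod p^k$. In particular, the posted digits let everyone follow the updates.

*Accuracy.* Since $\|\mathbf z_i\|_\infty\le2m$, we have $\|\boldsymbol\zeta\|_\infty\le4mP/\epsilon+2<p^\ell/2$. The server thus recovers $\boldsymbol\zeta$, and its error is at most $\epsilon M/\bar S\le\epsilon$.

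*Privacy.* The law of $\boldsymbol\zeta^*=\lfloor\boldsymbol\xi+\mathbf r\rfloor$ depends only on $\mathbf z$. By (3), an entry of $\boldsymbol\zeta$ differs from that of $\boldsymbol\zeta^*$ only if the corresponding entry of $\mathbf r$ falls in a fixed arc modulo $1$, of length at most $(\Gamma-1)2^{-F}$. Hence
$$
\Pr(\boldsymbol\zeta\ne\boldsymbol\zeta^*)\le Md\,\Gamma\,2^{-F}\le\delta/2.
$$
The adversary's view can be generated from $\boldsymbol\zeta$ and its own inputs. Indeed, a corrupt client $j$ sends a function of its input and receives $(\mathbf B\boldsymbol\zeta)_j-L\mathbf q_j$. The pads of corrupt clients and the ciphertexts on the honest client's link are independent uniform strings. The remaining messages are the digits of $\boldsymbol\zeta$. The views for the two profiles in Definition 1 are therefore each within $\delta/2$ of a common law.

*Key length.* Step 1 uses $d(F+\lceil\log L\rceil)+\lceil\log m\rceil$ bits per client. The reply in step 2 is within $\|\mathbf B\|_\infty$ of $\mathbf h_i$, and its entries have denominator dividing $P(\bar S+n_i-\bar n_i)$. Given $(n_i,\mathbf h_i)$, it has a fixed-length encoding with $O(d\log(Mm))$ bits. Lemma 1 completes the count. ∎

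**Remark 1.** The shrinking intervals of MSPDQ-FL resolve a model from coarse to fine. Algorithm 1 proceeds in the opposite order. The digits that are still unknown, once multiplied by a private coefficient $B_{ij}$, have no effect at all on the digit being sent. That digit is consequently the same for every admissible count.

## IV. Lower Bounds and the Dichotomy

### A. Lower Bounds

We first show that Theorem 1 cannot be extended to any other sets of counts.

**Theorem 2.** Let $\mathcal S$ be a set of at least two clients that has no lifting prime. Every $\epsilon$-accurate, $\delta$-private protocol satisfies
$$
\sum_{i\in\mathcal S}K_i\ \ge\ \Big(1-c\,\delta\log\frac1\delta\Big)\,d\log\frac1\epsilon-c\,d\log\frac d\delta. \tag{4}
$$

*Proof.* See Appendix A. ∎

The argument runs as follows. Privacy forces each client's posterior on the other inputs to be nearly invariant under certain shifts, at every moment of the execution. Without a lifting prime, there is one linear combination $Y$ of the inputs in which these shifts mask every client's contribution. A message then says almost nothing about $Y$ unless it is read together with other clients' keys. Accuracy requires about $d\log(1/\epsilon)$ bits of information on $Y$, and these must be paid for by the keys.

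The second bound holds whether or not a lifting prime exists.

**Theorem 3.** If $\epsilon\le\delta/(5\bar Sd^{3/2})$, every $\epsilon$-accurate, $\delta$-private protocol satisfies, for all $i\ne j$,
$$
K_i+K_j\ \ge\ 2d\log\frac1{160M^2m^2\delta}-16 .
$$

*Proof.* See Appendix B. ∎

### B. The Optimal Key Cost

**Theorem 4.** There are $\delta_0,c>0$, depending only on $\mathcal N_1,\dots,\mathcal N_M$, such that the following hold whenever $\delta\le\delta_0$ and $\epsilon\le(\delta/d)^c$.

1. If a lifting prime exists, then
$$Md\log(1/\delta)-cd\le K^*(\epsilon,\delta)\le Md\log(d/\delta)+cd.$$
2. If no lifting prime exists, then
$$\tfrac12d\log(1/\epsilon)\le K^*(\epsilon,\delta)\le2Md\log(1/\epsilon).$$

*Proof.* Part 1 follows from Theorem 1 and from Theorem 3 averaged over all pairs. Part 2 follows from Proposition 1 and Theorem 2. ∎

**Proposition 2.** Suppose all clients use the same set $\mathcal N$, and let $q$ be the greatest common divisor of its differences. A lifting prime exists if and only if $q$ does not divide $M\min\mathcal N$.

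*Proof.* All $\kappa_i(p)$ coincide. So $p$ is a lifting prime exactly when $\nu_p(a)>\nu_p(\bar S+a)$ for every nonzero $a=n-\min\mathcal N$ with $n\in\mathcal N$. This inequality is equivalent to $\nu_p(a)>\nu_p(\bar S)$. The condition is thus $\nu_p(q)>\nu_p(\bar S)$, which holds for some $p$ exactly when $q\nmid\bar S$. ∎

**Remark 2.** For $\mathcal N=\{3,5\}$, a lifting prime exists exactly when $M$ is odd. For $\mathcal N=\{2,\dots,m\}$ with $m\ge3$, no pair of clients has a lifting prime, because $\mu_{i,3}=1/(\bar S+1)$. Averaging over pairs shows that $K^*$ is at least $M/2$ times the right side of (4). Proposition 1 is then optimal up to a factor that tends to at most $2$ as first $\epsilon\to0$ and then $\delta\to0$. Making the parities public, with an odd total, removes the dependence on $\epsilon$ altogether.

## V. Discussion

### A. Exact Convergence

Suppose a lifting prime exists. Run Algorithm 1 in stages $k=1,2,\dots$, with fresh keys, accuracy $2^{-2^k}$ and leakage $\delta/(2k^2)$. The outputs converge to $\mathbf y$. The entire infinite view is $\delta$-private, because the leakages sum to less than $\delta$. Accuracy $\epsilon\le1/4$ is reached at stage $k=\lceil\log\log(1/\epsilon)\rceil$, after at most $c\,dk\log(dk/\delta)$ key bits.

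### B. An Offline Authority

The authority in Algorithm 1 sees the counts, but this can be avoided. Any randomized Boolean circuit can be evaluated with perfect security against all honest-but-curious coalitions, using dealt randomness whose length depends only on the circuit and on $M$ [15], [16]. Step 2 is a finite randomized function that does not depend on $\epsilon$. The key cost therefore remains independent of $\epsilon$ when the authority only deals keys in advance. The lower bounds already cover this case.

### C. Limitations

The results concern one computation of (1) and make no claim about the convergence of a learning algorithm. The threshold $\delta_0$ depends on $M$ and on the admissible counts. Because of the term $O(dMm)$, the bound of Theorem 1 improves on Proposition 1 only when $\log(1/\epsilon)$ exceeds a constant multiple of $Mm$. We do not know whether that term, or the $\log d$ gap in part 1 of Theorem 4, is necessary.

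## VI. Conclusion

Hidden submodel counts can give statistical privacy against the server and all other clients. For fixed sets of counts and small leakage, the necessary key length either stays bounded as the precision grows or is linear in the number of output bits. The first case occurs exactly when a lifting prime exists. The optimal dependence on the number of clients and the largest count remains open.

## Appendix A: Proof of Theorem 2

### A. Notations

Fix a set $\mathcal S$ of at least two clients. Let $\mathbb G$ be either $\mathbb R^d$ or $N^{-1}\mathbb Z^d$, and let $Q=\mathbb G\cap[0,1)^d$. Integrals use Lebesgue or counting measure, normalized so that $Q$ has measure one.

In the *reference experiment*, every client has count $\bar n_i$ and model $\mathbf z_i/\bar n_i$. The $\mathbf z_i$ with $i\in\mathcal S$ are independent and uniform on $Q$, and the others are zero.

The likelihood of $(T,R)$ factors over the clients, so the $\mathbf z_i$ remain independent given $(T,R)$. Their conditional variances therefore add. Since $\sum_i\mathbf z_i=\bar S\mathbf y$, accuracy gives
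$$
\sum_{i\in\mathcal S}\mathbb E\big\|\mathbf z_i-\mathbb E[\mathbf z_i\mid T,R]\big\|_2^2\le\bar S^2d\epsilon^2. \tag{5}
$$

Fix $j\in\mathcal S$ and a finite-valued function $Z_j$ of $\mathbf z_j$, called its *label*. Let $R_{\rm out}$ denote the keys of the clients outside $\mathcal S$, and put
$$
\sigma_t=(R_j,R_{\rm out},Z_j,T_1,\dots,T_t).
$$
Write $v$ for a value of $\mathbf z_j$, and $u\in U=Q^{\mathcal S\setminus\{j\}}$ for a value of the other inputs in $\mathcal S$. Then
$$
\Pr(\sigma_t=\sigma\mid u,v)=\alpha_\sigma(u)\beta_\sigma(v). \tag{6}
$$
Here $\beta_\sigma$ is the indicator of the label times the probabilities of client $j$'s bits. The function $\alpha_\sigma$ collects the key probabilities and all other factors, summed over the keys that $\sigma$ omits.

Thus $u$ and $v$ are independent given $\sigma$. The posterior density of $u$ is $f_\sigma=\alpha_\sigma/\int_U\alpha_\sigma$, which we extend by zero outside $U$. Let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb R^{\mathcal S\setminus\{j\}}$, and let $\gamma=2Mm\delta$.

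### B. Supporting Lemmas

**Lemma 2 (Privacy forces shift invariance).** For a $\delta$-private protocol, there are functions $g_\sigma:Q\to[0,\infty)$ with the following properties.

1. Let $v,\tilde v\in Q$ and $x=v-\tilde v$. Suppose that $\|x\|_\infty\le\delta/d$ and that $\mu_{i,n}x\in\mathbb G$ for all $i,n$. If $\theta$ is a sum of at most $J$ vectors of the form $\pm\mu_{i,n}\mathbf 1_i$, and $\theta x$ denotes $(\theta_ix)_i$, then
$$
\|f_\sigma(\cdot+\theta x)-f_\sigma\|_1\le J\big(g_\sigma(v)+g_\sigma(\tilde v)\big).
$$
2. Let $\bar g_\sigma=\mathbb E[g_\sigma(\mathbf z_j)\mid\sigma]$. Each of the processes $g_{\sigma_t}(\mathbf z_j)$ and $\bar g_{\sigma_t}$ has mean at most $\gamma$ at every time. For $\lambda>0$, each exceeds $\lambda$ at some time with probability at most $\gamma/\lambda$.

*Proof.* Take $i\in\mathcal S\setminus\{j\}$ and $n\in\mathcal N_i\setminus\{\bar n_i\}$. Replace the input of client $i$ by the count $n$ and the model $(\mathbf z_i+(n-\bar n_i)\mathbf y)/n$. This model is a convex combination of $\mathbf z_i/\bar n_i$ and $\mathbf y$, so it is admissible. The aggregate is unchanged.

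By (2), the new input of client $i$ is determined by
$$
u_i+\mu_{i,n}v+\mu_{i,n}\sum_{k\in\mathcal S\setminus\{i,j\}}u_k.
$$
The probability of $\sigma$ therefore becomes $\alpha^{i,n}_\sigma(u+\mu_{i,n}\mathbf 1_iv)\,\beta_\sigma(v)$, for a function $\alpha_\sigma^{i,n}$ that does not depend on $v$.

Let $\partial$ be the set of $u\in U$ that can be moved out of $U$ by a group element of sup norm at most $\delta/d$. Its measure is at most $2M\delta$. Define
$$
E_\sigma(v)=\int_\partial\alpha_\sigma+\sum_{i,n}\int_U\big|\alpha_\sigma(u)-\alpha^{i,n}_\sigma(u+\mu_{i,n}\mathbf 1_iv)\big|\,du,\qquad g_\sigma(v)=\frac{E_\sigma(v)}{\int_U\alpha_\sigma}.
$$

For part 1, let $u'=u+\mu_{i,n}\mathbf 1_ix$. Then
$$
u+\mu_{i,n}\mathbf 1_iv=u'+\mu_{i,n}\mathbf 1_i\tilde v.
$$
When both $u$ and $u'$ lie in $U$, compare $\alpha_\sigma(u)$ and $\alpha_\sigma(u')$ with the value of $\alpha_\sigma^{i,n}$ at this common point. When only one of them lies in $U$, it lies in $\partial$. Integrating gives
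$$
\|f_\sigma(\cdot+\mu_{i,n}\mathbf 1_ix)-f_\sigma\|_1\le g_\sigma(v)+g_\sigma(\tilde v).
$$
Translation invariance of the norm and the triangle inequality give part 1.

For part 2, put $\Phi(\sigma,v)=\beta_\sigma(v)E_\sigma(v)$. This is a sum of integrals of probabilities of $\sigma$ and of absolute differences of such probabilities. Hence
$$
\Phi(\sigma,v)\le\Phi(\sigma0,v)+\Phi(\sigma1,v).
$$
There are at most $M(m-1)$ pairs $(i,n)$. Summing over complete views and using Definition 1 gives
$$
\sum_\sigma\int_Q\Phi(\sigma,v)\,dv\le2M\delta+2M(m-1)\delta=\gamma.
$$
By subadditivity, the same bound holds for a sum over any prefix-free family of views, which may depend on $v$.

Now $g_\sigma(v)$ is $\Phi(\sigma,v)$ divided by the joint density of $(\sigma,v)$, and $\bar g_\sigma=\int_Q\Phi(\sigma,v)\,dv/\Pr(\sigma)$. Taking all views at a fixed time bounds the means. Taking the views at which $\lambda$ is first exceeded gives the maximal inequalities. ∎

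**Lemma 3 (A masked linear combination).** If $\mathcal S$ has no lifting prime, there are nonzero rationals $\omega_i$, $i\in\mathcal S$, with the following property. For each $j\in\mathcal S$,
$$
\omega_j=\sum_{i\in\mathcal S\setminus\{j\}}\omega_i\theta_i^{(j)}, \tag{7}
$$
where each $\theta_i^{(j)}$ is an integer combination of the numbers $\mu_{i,n}$, $n\in\mathcal N_i$.

*Proof.* A rational lies in the additive group generated by finitely many rationals exactly when, at every prime, its valuation is at least the minimum of theirs. So (7) amounts to
$$
\nu_p(\omega_j)\ge\min_{i\ne j}\big(\nu_p(\omega_i)+\kappa_i(p)\big)\quad\text{for all }p.
$$
For each $p$, choose distinct $a,b\in\mathcal S$ with $\kappa_a(p)+\kappa_b(p)\le0$. Prescribe $\nu_p(\omega_a)=-\kappa_a(p)$, and $\nu_p(\omega_i)=0$ for $i\ne a$. The inequality holds through $i=a$ when $j\ne a$, and through $i=b$ when $j=a$. Only finitely many prescribed valuations are nonzero, so they define positive rationals. ∎

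**Lemma 4 (Weighted contraction).** Let $X-V-Y$ be a Markov chain of finite random variables. Let $q_v$ and $W_v$ be the laws of $X$ and $Y$ given $V=v$, and let $\bar q$ and $\bar W$ be their marginal laws. Then
$$
I(X;Y)\le8\,\mathbb E\big[\|W_V-\bar W\|_1\,\mathrm{KL}(q_V\|\bar q)\big].
$$

*Proof.* The inequality does not depend on the base of the logarithm, so we use nats. Let $\phi(s)=(1+s)\ln(1+s)-s$ for $s\ge-1$. We have $\phi(0)=\phi'(0)=0$, and $\phi''(s)=1/(1+s)$ is decreasing. Hence
$$
\phi(2|s|)\le4\phi(|s|)\le4\phi(s).
$$
Also $\phi(s)\le4\phi(|s|)$, because $\phi(s)\le s^2\le4\phi(|s|)$ on $[-1,0]$.

Let $\pi$ be the law of $V$. Fix a value $b$ with $\bar q(b)>0$, and put $s_v=q_v(b)/\bar q(b)-1$. Since $\sum_v\pi(v)s_v=0$,
$$
\frac{\Pr(X=b\mid Y=y)}{\bar q(b)}-1=\sum_v\big(\pi(v\mid y)-\pi(v)\big)s_v .
$$
The weights $k_{v,y}=|\pi(v\mid y)-\pi(v)|/2$ sum over $v$ to at most one. By monotonicity and convexity of $\phi$ on $[0,\infty)$, the value of $\phi$ at the left side is at most
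$$
4\phi\Big(\sum_vk_{v,y}\,2|s_v|\Big)\le16\sum_vk_{v,y}\,\phi(s_v).
$$
Average over $y\sim\bar W$ and $b\sim\bar q$. The claim follows from $\mathbb Ek_{v,Y}=\pi(v)\|W_v-\bar W\|_1/2$ and $\mathrm{KL}(q\|\bar q)=\sum_b\bar q(b)\,\phi(q(b)/\bar q(b)-1)$. ∎

### C. Proof of Theorem 2

Take $N=\lfloor1/\epsilon\rfloor$, $\mathbb G=N^{-1}\mathbb Z^d$ and $H_0=d\log N$. Let $D_0$ be a common denominator of all $\mu_{i,n}$. Use the labels
$$
Z_j=\big(\lfloor d\,\mathbf z_j/\delta\rfloor,\ N\mathbf z_j\bmod D_0\big),\qquad Z=(Z_j)_{j\in\mathcal S}.
$$
Then $H(Z)\le cd\log(d/\delta)$. Any two points with the same label satisfy the hypotheses of Lemma 2, part 1.

Let $Y=\sum_{i\in\mathcal S}\omega_i\mathbf z_i$, with $\omega$ from Lemma 3. Choose $J\le c$ so that every $\theta^{(j)}$ is a sum of at most $J$ vectors $\pm\mu_{i,n}\mathbf 1_i$.

*Step 1: the transcript and the keys nearly determine $Y$.* An integer random variable of variance $s^2$ has entropy at most $\frac12\log(2\pi e(s^2+1/12))$ [17]. Apply this to the coordinates of $N\mathbf z_i$ given $(T,R)$. By (5) and Jensen's inequality, $H(Y\mid T,R)\le cd$. Moreover $H(Y\mid R)=H(Y)\ge H_0$, because $Y$ and the other inputs determine $\mathbf z_j$. Hence
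$$
I(Y;T\mid R,Z)\ge H_0-H(Z)-cd. \tag{8}
$$

*Step 2: a client's own bits say little about $Y$.* Fix $j\in\mathcal S$, and let $\mathcal T_j$ be the set of times at which $j$ speaks. We show that
$$
\sum_{t\in\mathcal T_j}I(Y;T_t\mid\sigma_{t-1})\le c\,\delta\log(1/\delta)\,H_0+16. \tag{9}
$$

Let $W_{\sigma,v}$ be the law of $Y$ given $\sigma$ and $\mathbf z_j=v$, and let $\bar W_\sigma$ be its law given $\sigma$ alone. By (7),
$$
\omega_jv+\sum_{i\ne j}\omega_iu_i=\omega_j\tilde v+\sum_{i\ne j}\omega_i\big(u_i+\theta^{(j)}_i(v-\tilde v)\big).
$$
All values $v,\tilde v$ compatible with $\sigma$ have the same label. Lemma 2 therefore gives
$$
\|W_{\sigma,v}-W_{\sigma,\tilde v}\|_1\le J\big(g_\sigma(v)+g_\sigma(\tilde v)\big).
$$
Put $\rho_t=\|W_{\sigma_t,\mathbf z_j}-\bar W_{\sigma_t}\|_1\in[0,2]$. Averaging over $\tilde v$ yields $\rho_t\le J(g_{\sigma_t}(\mathbf z_j)+\bar g_{\sigma_t})$. By part 2 of Lemma 2,
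$$
\Pr\big(\max_t\rho_t>\lambda\big)\le4J\gamma/\lambda. \tag{10}
$$

Let $\pi_t$ be the posterior mass function of $\mathbf z_j$ given $\sigma_t$, and let $\Lambda_t=-\log\pi_t(\mathbf z_j)\ge0$. Let $\mathcal F_t$ be generated by $(\mathbf z_j,\sigma_t)$, and put
$$
\Delta_t=\mathbb E[\Lambda_{t-1}-\Lambda_t\mid\mathcal F_{t-1}].
$$
For $t\notin\mathcal T_j$, the posterior does not change, by (6). For $t\in\mathcal T_j$, Bayes' rule gives
$$
\pi_t(v)=\pi_{t-1}(v)\,q_v(T_t)/\bar q(T_t).
$$
Here $q_v$ is the law of $T_t$ given $\sigma_{t-1}$ and $\mathbf z_j=v$, and $\bar q$ is its law given $\sigma_{t-1}$. Thus $\Delta_t=\mathrm{KL}(q_{\mathbf z_j}\|\bar q)\ge0$. The same formula shows that $2^{\Lambda_t}$ is a supermartingale, and its initial mean is at most $2^{H_0}$.

Given $\sigma_{t-1}$, the variables $T_t-\mathbf z_j-Y$ form a Markov chain for $t\in\mathcal T_j$. By Lemma 4, the left side of (9) is at most $8\,\mathbb E\sum_t\rho_{t-1}\Delta_t$.

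For $\lambda>0$, let $\tau$ be the first time at which $\rho_t>\lambda$, with $\tau=\infty$ if there is none. Optional stopping and the inequality $s\le2^s$, applied to $s=\Lambda_\tau-H_0$, give
$$
\mathbb E\sum_t\mathbb 1\{\rho_{t-1}>\lambda\}\Delta_t\le\mathbb E\sum_{t>\tau}\Delta_t\le\mathbb E\big[\Lambda_\tau\mathbb 1\{\tau<\infty\}\big]\le H_0\Pr(\tau<\infty)+1 .
$$
Integrating over $\lambda\in(0,2)$ and using (10), we obtain
$$
\mathbb E\sum_t\rho_{t-1}\Delta_t\le H_0\int_0^2\min\{1,4J\gamma/\lambda\}\,d\lambda+2\le c\,\delta\log(1/\delta)\,H_0+2 .
$$
This proves (9). The length of the transcript does not enter the bound.

*Step 3: the remaining information is charged to the keys.* Expand
$$
I(Y;T\mid R,Z)=\sum_tI(Y;T_t\mid T_{<t},R,Z).
$$
Bits sent by the server, the authority or a client outside $\mathcal S$ contribute zero. For $t\in\mathcal T_j$ with $j\in\mathcal S$, and $\sigma_{t-1}$ the view of that client, the chain rule gives
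$$
\begin{aligned}
I(Y;T_t\mid T_{<t},R,Z)&\le I(Y,R,Z;T_t\mid\sigma_{t-1})\\
&=I(Y;T_t\mid\sigma_{t-1})+I(R,Z;T_t\mid\sigma_{t-1},Y)\\
&\le I(Y;T_t\mid\sigma_{t-1})+I(R,Z;T_t\mid T_{<t},R_{\rm out},Y).
\end{aligned}
$$
Summed over all $t$, the last terms total at most
$$
H(R,Z\mid R_{\rm out})\le\sum_{i\in\mathcal S}K_i+H(Z).
$$
Combining this with (8), and with (9) for each $j\in\mathcal S$, yields
$$
\sum_{i\in\mathcal S}K_i\ge H_0-c\,\delta\log(1/\delta)\,H_0-2H(Z)-cd .
$$
Since $d\log(1/\epsilon)-d\le H_0\le d\log(1/\epsilon)$, inequality (4) follows. ∎

## Appendix B: Proof of Theorem 3

Use the notation of Appendix A with $\mathcal S=\{i,j\}$, $\mathbb G=\mathbb R^d$ and constant labels. Let $J=\lfloor1/(40\gamma)\rfloor$. If $J=0$, the asserted bound is negative, so assume $J\ge1$. Every nonzero $\mu_{k,n}$ is at least $1/(Mm)$, and hence
$$
J\mu_{k,n}\ge A:=\frac1{160M^2m^2\delta}.
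$$

Let $\pi_i$ and $\pi_j$ be the posterior densities of $\mathbf z_i$ and $\mathbf z_j$ given $(T,R)$. Let $\sigma=(T,R_{-i})$ be the final view of client $j$. The posterior of $\mathbf z_j$ given $\sigma$ is also $\pi_j$, since both are proportional to $\beta_\sigma$.

Draw $\tilde{\mathbf z}_j$ from $\pi_j$, independently of everything else given $\sigma$. Fix a nonzero $\mu=\mu_{i,n}$, and put $X=J\mu(\mathbf z_j-\tilde{\mathbf z}_j)$. We use four estimates.

1. By (5) and Markov's inequality, the event $\|\mathbf z_j-\tilde{\mathbf z}_j\|_\infty>\delta/d$ has probability at most $2\bar S^2d^3\epsilon^2/\delta^2\le0.1$.

2. Given $\sigma$, the vector $\mathbf z_i$ has density $f_\sigma$ and is independent of $(\mathbf z_j,\tilde{\mathbf z}_j)$. Given $\sigma$ and this pair, the probability that $f_\sigma(\mathbf z_i+X)<f_\sigma(\mathbf z_i)/2$ is at most $2\|f_\sigma(\cdot+X)-f_\sigma\|_1$. By Lemma 2, the probability that this happens outside the event in 1) is at most $4J\gamma\le0.1$.

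3. Integrating over $\mathbf z_j$, with $\sigma$, $\mathbf z_i$ and $\tilde{\mathbf z}_j$ fixed, gives
$$
\mathbb E\big[(J\mu)^df_\sigma(\mathbf z_i+X)/\pi_j(\mathbf z_j)\big]\le1.
$$
This ratio therefore exceeds $10$ with probability at most $0.1$.

4. By Bayes' rule,
$$
\frac{\pi_i(\mathbf z_i)}{f_\sigma(\mathbf z_i)}=\frac{\Pr(R_i\mid\sigma,\mathbf z_i)}{\Pr(R_i\mid\sigma)}\le\frac1{\Pr(R_i\mid\sigma)}.
$$
The right side has mean at most $2^{K_i}$. The left side therefore exceeds $10\cdot2^{K_i}$ with probability at most $0.1$.

Together these show that, with probability at least $0.6$,
$$
A^d\,\pi_i(\mathbf z_i)\le200\cdot2^{K_i}\,\pi_j(\mathbf z_j).
$$
The same statement holds with $i$ and $j$ exchanged. Both are events of the same reference experiment, so they occur together with positive probability. The two densities are almost surely positive and finite at the realized inputs. Multiplying the inequalities gives
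$$
A^{2d}\le40000\cdot2^{K_i+K_j}.
$$
Since $\log40000<16$, the theorem follows. ∎
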